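# Optimal Robustness Assessment of Smooth Classifiers with Categorical Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao et al. (ICLR 2022) assess the robustness of a smooth classifier with categorical inputs by greedy search. Their approximation ratio is $1-e^{-\gamma}$, where $\gamma\le1$ is computed from the smoothness constants, and their search uses exponentially many queries in the attack budget. We improve both the ratio and the query complexity, and we prove matching lower bounds. With polynomially many score queries, a local search guided by Shapley values approaches the ratio
$$\rho(\gamma)=\frac{2\gamma}{1+\sqrt{1+2\gamma(1-\gamma)}}>1-e^{-\gamma}.$$
Any larger ratio requires exponentially many score queries. With gradient queries the optimal ratio is $\gamma$, and exceeding it is NP-hard even when all weights of a one-hidden-layer network are given. Under smoothness alone, the optimal additive error with scores is asymptotically $3/2$ times the optimal error with gradients.

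## 1 Introduction

Intrusion logs, medical codes and text consist of categorical features. An adversary attacks a classifier on such data by replacing a few feature values, so assessing its robustness is a combinatorial optimization problem.

**Definition 1.** *Let $f_1,\dots,f_K:\{0,\dots,q-1\}^n\to[0,1]$ be class scores. Name the values so that the clean input is $0$, and let $K$ be its true class. Write $d$ for Hamming distance and $|z|=d(z,0)$. The pessimistic assessment problem with budget $1\le k\le n$ is*
$$m_f^*=\max_{|z|\le k}m_f(z),\qquad m_f(z)=\max_{c<K}f_c(z)-f_K(z).$$

The main guarantee of Bao et al. (2022, Theorems 2 and 3) concerns this problem. They derive a submodularity ratio $\gamma$ from the smoothness of $f$. They conclude that forward stepwise greedy search (FSGS) returns $\hat z$ with
$$1+m_f(\hat z)\ge(1-e^{-\gamma})(1+m_f^*).\tag{1}$$
This is their Eq. 36, also restated by Orsini et al. (2022). FSGS uses on the order of $nq2^k$ queries, and the factor in (1) stays below $0.633$ even for linear scores. Two questions follow.

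- **Q1.** What is the best guarantee when we can only query scores?
- **Q2.** How much do gradients, or all the weights, help?

We answer both. **First**, we give a polynomial algorithm that needs only scores of inputs within the budget and approaches the ratio $\rho(\gamma)$ (Theorem 1). It uses smoothness directly, without passing through weak submodularity. **Second**, we show that gradients give the ratio $\gamma$, together with a bound on the number of changes needed for an attack (Theorem 2). **Third**, we prove that these guarantees are optimal (Theorems 3 and 4). The main technical work is in the two matching bounds for score queries.

*Table 1. The last three rows are optimal for polynomial algorithms, up to lower-order terms. The parameters are defined in Section 3.1.*

| Access | Ratio | $\gamma=0.5$ | $\gamma=0.9$ | $\gamma\to1$ | Additive error |
|---|---|---|---|---|---|
| Scores, FSGS (previous) | $1-e^{-\gamma}$ | 0.393 | 0.593 | 0.632 | |
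| Scores | $\rho(\gamma)$ | 0.449 | 0.863 | 1 | $3\beta k/2$ |
| Scores and gradients | $\gamma$ | 0.5 | 0.9 | 1 | $\beta k$ |
| All weights (if P $\ne$ NP) | $\gamma$ | 0.5 | 0.9 | 1 | $\beta k$ |

## 2 Related Work

Lei et al. (2019) and Wang et al. (2020) analyzed discrete attacks through submodularity and weak submodularity. Bao et al. (2022) extended this approach to smooth classifiers. Orsini et al. (2022) state the same ratio for FSGS and the ratio $(1+1/\gamma)^{-2}$ for a stochastic variant. Later work gives bandit regret bounds (Bao et al., 2023) and attack-free robustness metrics (Zhou et al., 2024). To our knowledge, (1) is the best previous approximation guarantee for the problem.

The factor $1-e^{-\gamma}$ is due to Das and Kempe (2011), and Elenberg et al. (2018) connected it to smoothness. Harshaw et al. (2019) proved it optimal for general weakly submodular functions under a cardinality constraint. The recent exchange algorithm of Fu et al. (2026) has the same ratio there. An improvement must therefore use more than weak submodularity. Sviridenko et al. (2013) obtain ratios near 1 when all marginal values of each element are close to one another, which we do not assume.

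Several of our tools are known. The potential in our local search is a truncation of that of Hart and Mas-Colell (1989), written with the integral formula of Owen (1972). Local search on such averaged potentials follows Filmus and Ward (2014) and Thiery and Ward (2022). Fu et al. (2026) also choose swaps by leave-one-out marginals. Ranking changes by a gradient is the idea of HotFlip (Ebrahimi et al., 2018). Our query bounds hide a random optimal set, a method that goes back to Nemhauser and Wolsey (1978).

## 3 Robustness Assessment Beyond Weak Submodularity

Fix a wrong class $c$ and put
$$g(z)=(f_c-f_K)(z)-(f_c-f_K)(0),\qquad \mathrm{OPT}=\max_{|z|\le k}g(z).$$
We run each algorithm once for every $c<K$ and keep the best input. For the class attaining $m_f^*$, an additive guarantee for $g$ gives the same guarantee for $m_f$. A ratio $r\in[0,1]$ for $g$ gives (1) with $r$ in place of $1-e^{-\gamma}$, because $1+(f_c-f_K)(0)\ge0$.

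### 3.1 Smoothness and Ascent

**Definition 2 (Smoothness).** *Let $0\le\eta\le\beta$. The function $g$ is $(\beta,\eta)$-smooth if there are slopes $p_z(i,v)$, with $p_z(i,z_i)=0$, such that the remainder*
$$E_z(y)=g(y)-g(z)-\sum_i p_z(i,y_i)$$
*satisfies the following whenever $|y|,|z|,d(y,z)\le2k$:*
$$0\le E_z(y)\le\beta\,d(y,z),\qquad E_z(y)\ge\beta-\eta\ \text{ if } d(y,z)=1.\tag{2}$$
*For $\eta=\beta$ the second condition is redundant, and we call $g$ $\beta$-smooth.*

The condition of Bao et al. on their domain $\Omega_{2k}$ implies Definition 2. Scale the indicator encoding so that squared Euclidean distance equals $d$. If the first-order Taylor remainder of $g$ lies in $[\alpha d,(\alpha+\beta)d]$, take each slope with $v\neq z_i$ to be the directional derivative plus $\alpha$. Their condition puts the absolute remainder of each score in $[md/2,Md/2]$. Each of the two scores therefore contributes at most $M$ to $\beta$, and at most $(M-m)/2$ if its remainder has constant sign. The parameter $\eta$ accommodates their separate constants for single changes.

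**Definition 3 (Ascent).** *For $\tau>0$, $g$ is $\tau$-ascending if every $z$ with $|z|<k$ and $g(z)<\mathrm{OPT}$ admits a change to one unmodified feature that increases $g$ by at least $\tau$.*

Only the multiplicative guarantees use ascent. Theorem 3 with $\tau\to0$ shows that they need some such assumption. Define
$$\gamma=\frac{\tau}{\tau+\eta},\qquad \theta=\frac{\beta}{\tau+\eta},\qquad \rho=\frac{2\gamma}{1+\sqrt{1+2\gamma\theta}},\qquad\text{so that}\quad \rho+\frac{\theta\rho^2}{2}=\gamma.\tag{3}$$
For $\beta$-smooth functions, $\theta=1-\gamma$ and $\rho=\rho(\gamma)$. Section 3.4 shows that $\gamma$ is at least the bound of Bao et al.

### 3.2 Assessment with Score Queries

An *edit* $(i,v)$ sets feature $i$ to $v$. Null edits, with $v=0$, are allowed. An *edit set* consists of edits on distinct features, and we identify it with the input it produces. Write $g(e\mid S)=g(S+e)-g(S)$.

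Let $B_t$ keep each edit of $B$ independently with probability $t$. For an edit $e$ on a feature not used by $B$, define
$$\sigma_s(e\mid B)=\int_0^s\mathbb E\,g(e\mid B_t)\,dt.$$
For $s=1$ this is the Shapley value of $e$ in $B+e$. To *complete* an input greedily, repeatedly make the best change to an unmodified feature until $k$ features are modified, and keep the best input seen.

**Algorithm 1 (Shapley swap search).**

1. Let $A^0$ be an edit set of size $k$ maximizing $\sum_{e\in A^0}g(e)$.
2. For each $s\in\{0,1/k,\dots,1\}$, set $A=A^0$ and repeat $8k^2$ times:
   - Draw $O(\varepsilon^{-1}\log(2/\varepsilon))$ samples of $A_s$ and complete each greedily.
   - For every $a\in A$ and every edit $e$ on a feature not used by $A-a$, estimate $\sigma_s(e\mid A-a)$ from $O(k^4\log(nq/\varepsilon))$ samples.
   - Replace $A$ by $A-a+e$ for the pair with the largest estimate of $\sigma_s(e\mid A-a)-\sigma_s(a\mid A-a)$. The choice $e=a$ is allowed.
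3. Return the best input evaluated.

The algorithm makes $\mathrm{poly}(n,q,1/\varepsilon)$ queries, all within the budget. It does not need to know $\beta,\eta,\tau$ or the slopes.

**Theorem 1.** *Let $g$ be $(\beta,\eta)$-smooth and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, the output $\hat z$ of Algorithm 1 satisfies*
$$g(\hat z)\ge \mathrm{OPT}-\Big(\eta+\frac\beta2\Big)k-5\beta\sqrt k\tag{4}$$
*and, if $g$ is $\tau$-ascending,*
$$g(\hat z)\ge\max\Big\{\rho-\frac{5\theta}{\sqrt k}-\varepsilon,\ \min\Big(\gamma,\frac1k\Big)\Big\}\,\mathrm{OPT}.\tag{5}$$

When $\theta\le1$, we can handle $k<25/\varepsilon^2$ by enumeration. For each fixed $\varepsilon$, this gives the ratio $\rho-2\varepsilon$ for **every** budget in polynomial time. The proof of Theorem 1 is in Appendix A.

### 3.3 Assessment with Gradient Queries

Suppose that the slopes are directional derivatives plus a constant, as in Section 3.1. Query the gradient at $0$, choose the edit with the largest derivative for each feature, and sort these edits by decreasing derivative. Complete each prefix of length $0,\dots,k$ greedily and return the best result.

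**Theorem 2.** *If $g$ is $\beta$-smooth, this procedure returns $\hat z$ with $g(\hat z)\ge\mathrm{OPT}-\beta k$. If $g$ is also $\tau$-ascending, then $g(\hat z)\ge\gamma\,\mathrm{OPT}$.*

*Moreover, let $k^*$ be the fewest changes that reach a given threshold $g\ge\Theta$. Suppose that $g$ is $\beta$-smooth for budget $k^*$, and that every input below the threshold admits a change to an unmodified feature gaining at least $\tau$. Extending all prefixes greedily until they reach the threshold finds an attack with at most $\lceil k^*/\gamma\rceil$ changes.*

The last statement bounds the number of changes, which is the robustness score that Bao et al. report. Their guarantee (1) concerns only the margin. The short proof is in Appendix B.

### 3.4 Comparison with the Greedy Guarantee

Bao et al. bound the submodularity ratio of each of $f_c$ and $-f_K$ by
$$\frac{G+m_1\zeta/2}{G+M\zeta/2}\quad\text{(remainder}\ge0),\qquad \frac{2m\,(G-M_1\zeta/2)}{G^2}\quad\text{(remainder}\le0).\tag{6}$$
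Here $0\le m\le m_1\le M_1\le M$, and $m_1,M_1$ are the constants for single changes. The quantity $G$ is the Euclidean norm of the directional derivatives along a block of $\zeta\ge k$ changes. Their theorem leaves the block implicit, and their Appendix C takes it to consist of ascent directions. We use that reading.

**Proposition 1.** *Suppose that the remainders of $f_c$ and $-f_K$ each have constant sign. Suppose also that every non-optimal $z$ with $|z|<k$ has a block of $\zeta\ge k$ changes, on distinct unmodified features, along which both functions have nonnegative derivatives and their expressions (6) are at least $\gamma_0>0$. Then Definitions 2 and 3 hold with $\gamma\ge\gamma_0$, and*
$$\max\{\rho,\min(\gamma,1/k)\}>1-e^{-\gamma_0}.$$
*If $m_1=m$ and $M_1=M$, then $\eta=\beta$, so Theorem 2 gives a ratio of at least $\gamma_0$.*

The proof is in Appendix C.

## 4 Limits of Robustness Assessment

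Both lower bounds hold for binary features and two classes. Queries may be made at any point of $\{0,1\}^n$, including points outside the budget.

**Theorem 3.** *Fix $\tau,\beta,\varepsilon>0$ and let $\gamma=\tau/(\tau+\beta)$. There are $c_0,C_0>0$ such that the following holds for $n\ge C_0k$. For every randomized algorithm making at most $(n/k)^{c_0k}$ queries, and for each bound listed for its query type, there is a $\beta$-smooth, $\tau$-ascending $g$ on which its output obeys that bound with probability at least $1-\varepsilon$.*

1. *Score queries: $g(\hat z)\le(\rho(\gamma)+\varepsilon)\mathrm{OPT}$; and $g(\hat z)\le\mathrm{OPT}-(3/2-\varepsilon)\beta k$.*
2. *Score and gradient queries: $g(\hat z)\le(\gamma+\varepsilon)\mathrm{OPT}$; and $g(\hat z)\le\mathrm{OPT}-(1-\varepsilon)\beta k$.*

For $n=k^2$ and large $k$, this query allowance exceeds even that of FSGS.

**Theorem 4.** *Fix rational $\tau,\beta,\varepsilon>0$ and let $\gamma=\tau/(\tau+\beta)$. Consider networks with one layer of linear units, log-sum-exp pooling and a linear skip connection. Restrict to those computing a convex, $\beta$-smooth $g$ in which every change to an unmodified feature gains at least $\tau$. Given the weights, it is NP-hard to guarantee any of the following: ratio $\gamma+\varepsilon$, additive error $(1-\varepsilon)\beta k$, or an attack with at most $(1/\gamma-\varepsilon)k^*$ changes.*

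The proofs are in Appendices D and E.

## 5 Conclusion

For $\beta$-smooth, $\tau$-ascending objectives, the optimal assessment ratio is $\rho(\gamma)$ with scores and $\gamma$ with gradients or weights. Both exceed $1-e^{-\gamma}$ and tend to 1 as $\gamma\to1$. These results concern the pessimistic assessment. We have not treated the optimistic assessment or the information-theoretic bound of Bao et al.

We leave open the optimal ratio for $\eta<\beta$, and whether the $\sqrt k$ term in Theorem 1 is necessary. Our score lower bound imposes smoothness only on pairs of categorical inputs, as their domain $\Omega_\zeta$ does. The score ratio may be larger if smoothness also holds at fractional inputs, or if every change is required to gain $\tau$.

## A Proof for Theorem 1

Pad an optimal solution with null edits to obtain an edit set $O$ of size $k$. For an edit $o$ on feature $i$, put $w_S(o)=g(o\mid S^{-i})$, where $S^{-i}$ is $S$ with any edit on $i$ removed.

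**Lemma 1.** *Every edit set $S$ with $|S|\le k$ satisfies*
$$\sum_{o\in O}w_S(o)\ge\mathrm{OPT}-\eta k-\beta|S|.$$

*Proof.* Let $z$ and $y$ be the inputs of $S$ and $O$, let $I$ be the features used by $O$, and write $p=p_z$. The inequalities $E_z(y)\le\beta d(y,z)$ and $E_z(0)\ge0$ give
$$\mathrm{OPT}\le\sum_{i\in I}\big[p(i,y_i)-p(i,0)\big]+\beta\sum_{i=1}^n\mathbf 1[y_i\ne z_i].\tag{7}$$
For $i\in I$, apply (2) to the two inputs obtained from $z$ by setting feature $i$ to $y_i$ and to $0$:
$$w_S((i,y_i))\ge p(i,y_i)+(\beta-\eta)\mathbf 1[y_i\ne z_i]-p(i,0)-\beta\mathbf 1[z_i\ne0].$$
So a feature $i\in I$ contributes at most $w_S((i,y_i))+\eta+\beta\mathbf 1[z_i\ne0]$ to (7). A feature outside $I$ contributes $\beta\mathbf 1[z_i\ne0]$. Sum these bounds and use $|z|\le|S|$. ∎

A swap removes one edit before adding another, so it does not test the marginals in Lemma 1 exactly. The next lemma bounds the total discrepancy.

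**Lemma 2.** *Let $A$ be an edit set of size $k$, let $D\subseteq A$ have size $r\ge1$, and let $O'$ be an edit set of size $r$ on features not used by $A$. Then*
$$\Big|\sum_{o\in O'}\sigma_s(o\mid A)-\frac1r\sum_{a\in D}\sum_{o\in O'}\sigma_s(o\mid A-a)\Big|\le4\beta\sqrt r.$$

*Proof.* For $R\subseteq A$, put $H(R)=\sum_{o\in O'}g(o\mid R)$ and $Q=R\setminus D$. Write $p_R(O')$ for the sum of the slopes of $O'$ at $R$.

Both $H(R)$ and $g(R\cup O')-g(R)$ lie in $p_R(O')+[0,\beta r]$. Expanding at $Q$ instead gives
$$g(R\cup O')-g(R)-p_Q(O')=E_Q(R\cup O')-E_Q(R)\in[-\beta r,2\beta r].$$
All sizes and distances here are at most $2k$. Hence $H(R)$ lies in $p_Q(O')+[-2\beta r,3\beta r]$, an interval of length $5\beta r$ that depends only on $Q$.

Fix $t<1$ and let $N=|A_t\cap D|$. The set $(A-a)_t$ has the law of $A_t$ conditioned on $a\notin A_t$. Therefore
$$\mathbb EH(A_t)-\frac1r\sum_{a\in D}\mathbb EH((A-a)_t)=\frac{\mathbb E[H(A_t)(N-rt)]}{r(1-t)}.$$
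The variable $N-rt$ is independent of $A_t\setminus D$, with mean zero and variance $rt(1-t)$. We may therefore subtract the midpoint of the above interval from $H(A_t)$ on the right. By Cauchy–Schwarz, the right side has absolute value at most $\frac52\beta\sqrt{rt/(1-t)}$. Integrate over $[0,s]$, using $\int_0^1\sqrt{t/(1-t)}\,dt=\pi/2$ and $5\pi/4<4$. ∎

Let $\Delta_s(A)\ge0$ be the maximum of $\sigma_s(e\mid A-a)-\sigma_s(a\mid A-a)$ over all allowed swaps.

**Lemma 3.** *Every edit set $A$ of size $k$ satisfies*
$$\mathbb Eg(A_s)\ge s(\mathrm{OPT}-\eta k)-\frac{\beta ks^2}2-4\beta\sqrt k-k\Delta_s(A).$$

*Proof.* We have $\frac{d}{dt}\mathbb Eg(A_t)=\sum_{a\in A}\mathbb Eg(a\mid(A-a)_t)$ and $g(0)=0$. Thus
$$\mathbb Eg(A_s)=\sum_{a\in A}\sigma_s(a\mid A-a).$$

Match each $a\in A$ to the edit $o\in O$ on the same feature, if there is one. For such a pair, $\sigma_s(o\mid A-a)=\int_0^s\mathbb Ew_{A_t}(o)\,dt$.

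The unmatched sets $D\subseteq A$ and $O'\subseteq O$ have equal size. Match them by a uniformly random bijection. For $o\in O'$, we have $\sigma_s(o\mid A)=\int_0^s\mathbb Ew_{A_t}(o)\,dt$.

Every matched pair is an allowed swap, so $\sigma_s(a\mid A-a)+\Delta_s(A)\ge\sigma_s(o\mid A-a)$. Sum over the pairs, average over the bijection, and apply Lemma 2 if $D\neq\emptyset$:
$$\mathbb Eg(A_s)+k\Delta_s(A)\ge\int_0^s\mathbb E\sum_{o\in O}w_{A_t}(o)\,dt-4\beta\sqrt k.$$
Now apply Lemma 1 with $\mathbb E|A_t|=tk$. ∎

**Lemma 4.** *With probability at least $1-\varepsilon/2$, for every $s$ in the grid some round starts with a set $A$ satisfying $k\Delta_s(A)\le\beta/2$.*

*Proof.* Define $\Psi_s(A)=\int_0^st^{-1}\mathbb Eg(A_t)\,dt$. Then $\Psi_s(B+e)-\Psi_s(B)=\sigma_s(e\mid B)$. So $\Delta_s(A)$ is the largest increase of $\Psi_s$ under a swap.

Smoothness at $0$ gives $|g(S)-\sum_{e\in S}g(e)|\le\beta|S|$ for $|S|\le k$. Consequently $|\Psi_s(A)-s\sum_{e\in A}g(e)|\le\beta k$, and the choice of $A^0$ implies
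$$\Psi_s(A)\le\Psi_s(A^0)+2\beta k.\tag{8}$$

The same estimate gives $|g(e\mid R)-g(e)|\le2\beta k$ for $|R|<k$. We estimate $\sigma_s(e\mid B)$ by averaging $s\,g(e\mid B_t)$, with $t$ uniform on $[0,s]$. By Hoeffding's inequality and a union bound, all estimates are within $\beta/(16k)$ with probability at least $1-\varepsilon/2$.

On this event, each chosen swap increases $\Psi_s$ by at least $\Delta_s(A)-\beta/(4k)$. If $\Delta_s(A)>\beta/(2k)$ in all $8k^2$ rounds, the total increase exceeds $2\beta k$, contradicting (8). ∎

**Proof of (4).** Apply Lemmas 3 and 4 with $s=1$, where $A_1=A$.

**Proof of (5).** By ascent, completing $z$ greedily gives value at least
$$\min\{\mathrm{OPT},\ g(z)+\tau(k-|z|)\}.\tag{9}$$
The run with $s=0$ completes the clean input. If $\mathrm{OPT}\le(\tau+\eta)k$, this already gives the ratio $\gamma$, which implies (5). So assume $\mathrm{OPT}>(\tau+\eta)k$.

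Let $b\ge\tau$ be the best gain of a single edit at $0$. Lemma 1 with $S=\emptyset$ gives $\mathrm{OPT}\le k(b+\eta)$. The run with $s=0$ is therefore either optimal or has ratio at least
$$\frac{(b-\tau)+k\tau}{k(b-\tau)+k(\tau+\eta)}\ge\min(1/k,\gamma).$$

For the other term of (5), put
$$V(s)=s(\mathrm{OPT}-\eta k)-\frac{\beta ks^2}{2}+(1-s)\tau k.$$
By (3), $V(\rho)=\rho\,\mathrm{OPT}$. The maximum of $V$ on $[0,1]$ is at an endpoint or a stationary point. Since $V''=-\beta k$, some grid point $s$ has $V(s)\ge\rho\,\mathrm{OPT}-\beta/(8k)$.

For this $s$, take $A$ from Lemma 4 and let $Y=g(A_s)+\tau(k-|A_s|)$. Lemma 3 and $\beta k\le\theta\,\mathrm{OPT}$ give
$$\mathbb EY\ge\rho\,\mathrm{OPT}-5\beta\sqrt k\ge L:=\Big(\rho-\frac{5\theta}{\sqrt k}\Big)\mathrm{OPT}.$$
We may assume $L\ge0$. Since $Y\le\mathrm{OPT}+\tau k\le2\,\mathrm{OPT}$, Markov's inequality for $2\,\mathrm{OPT}-Y$ gives
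$$\Pr[Y\le L-\varepsilon\,\mathrm{OPT}]\le\frac2{2+\varepsilon}.$$
With probability at least $1-\varepsilon/2$, one of the samples therefore has $Y>L-\varepsilon\,\mathrm{OPT}$. Applying (9) to that sample proves (5). ∎

## B Proof for Theorem 2

Let $\Lambda(y)=\sum_ip_0(i,y_i)$. For $|y|\le k$, smoothness gives $\Lambda(y)\le g(y)\le\Lambda(y)+\beta k$. One of the prefixes maximizes $\Lambda$ within the budget, so its value is at least $\mathrm{OPT}-\beta k$.

If $\mathrm{OPT}\ge(\tau+\beta)k$, this value is at least $\gamma\,\mathrm{OPT}$. Otherwise, (9) at $z=0$ gives $\gamma\,\mathrm{OPT}$.

Taking $k=k^*$ shows that some prefix of length at most $k^*$ has value at least $\Theta-\beta k^*$. At most $\lceil\beta k^*/\tau\rceil$ greedy changes then reach $\Theta$. Finally, $k^*+\lceil\beta k^*/\tau\rceil=\lceil k^*/\gamma\rceil$. ∎

## C Proof for Proposition 1

Index the two functions $f_c,-f_K$ by $j$. At a given $z$, let $\bar u$ be the mean directional derivative of function $j$ over the block. The derivatives are nonnegative, so $\bar u\ge G/\zeta$. Put $\beta_j=(M-m)/2$.

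If the remainder is nonnegative, (2) holds with $\eta_j=(M-m_1)/2$. The mean gain of a single change in the block is at least $t_j=\bar u+m_1/2$, and
$$\frac{t_j}{t_j+\eta_j}=\frac{\bar u+m_1/2}{\bar u+M/2}\ge\gamma_0.$$

If the remainder is nonpositive, then $m>0$ and (2) holds with $\eta_j=(M_1-m)/2$. The mean gain is at least $t_j=\bar u-M_1/2\ge(G-M_1\zeta/2)/\zeta$. Averaging $u-m/2\le u^2/(2m)$ over the derivatives $u$ gives $t_j+\eta_j\le G^2/(2m\zeta)$. Again $t_j/(t_j+\eta_j)\ge\gamma_0$.

Some change in the block increases $g$ by at least $t_1+t_2$. Set $\beta=\beta_1+\beta_2$, $\eta=\eta_1+\eta_2$ and $\tau=\min_z(t_1+t_2)>0$. Then $\gamma\ge\gamma_0$.

If both remainders are nonnegative, then $t_j+\eta_j\ge\beta_j$, so $\theta\le1$. Hence
$$\gamma_0\le\gamma\le\rho+\rho^2/2<-\ln(1-\rho),$$
with the last expression infinite if $\rho=1$. This gives $\rho>1-e^{-\gamma_0}$.

Otherwise, the second expression in (6) applies to one of the functions. Its maximum over $G$ is $m/(M_1\zeta)\le1/k$. Thus $\min(\gamma,1/k)\ge\gamma_0>1-e^{-\gamma_0}$. ∎

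## D Proof for Theorem 3

We identify binary inputs with subsets of $[n]$ and hide an optimal set $O$ of size $k$. The construction for score queries is designed to make Lemma 1 asymptotically tight. All constants in $O(\cdot)$ are absolute.

### D.1 A Function of Two Variables

Fix $s\in[0,1]$ and $0<\delta\le1/2$. For $u\ge0$, write $w(u)=\min(u,s)$ and define
$$\varphi=sw-\frac{w^2}2,\qquad \psi=1+(s-w)\Big(1-\frac w2\Big).$$
The function $\varphi$ is concave, and $\varphi'=s-w\in[0,1]$ is 1-Lipschitz. The function $\psi$ is $3/2$-Lipschitz, and
$$1\le\psi\le1+s-w,\qquad \varphi+\psi=1+s-(1-s/2)w.\tag{10}$$

For $x\in[0,1]$ and $y\ge0$, put
$$\mu=\min(x,\delta^2),\quad \xi=x-\mu,\quad u=y+\mu,\qquad h(x,y)=\varphi(u)+\xi\psi(u).$$
In particular, $h(x,y)=\varphi(x+y)$ whenever $x\le\delta^2$.

**Lemma 5.** *There is an absolute constant $C$ with the following property. For each $(x,y)$ there are closed intervals $J,J^+,J^-$ of length one, with $J\subset[0,\infty)$ and $0\in J^+\cap J^-$, such that every move to a point $(x',y')$ satisfies*
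$$\Delta h\in J\,\Delta x+J^\pm\Delta y+[-C\delta\ell,C\delta\ell],\qquad \ell=|\Delta x|+|\Delta y|.$$
*The superscript is the sign of $\Delta y$.*

*Proof.* Primes refer to the second point. Put $\tilde u=y'+\mu=u+\Delta y$, so that $u'=\tilde u+\Delta\mu$. Then $\Delta h=T_1+\Delta\xi\,\psi(\tilde u)+T_2$, where
$$T_1=(\varphi+\xi'\psi)(u')-(\varphi+\xi'\psi)(\tilde u),\qquad T_2=(\varphi+\xi\psi)(\tilde u)-(\varphi+\xi\psi)(u).$$

*Case 1: $x>\delta$.* If $\Delta\mu\ne0$, then $|\Delta x|\ge\delta-\delta^2\ge\delta/2$. Hence $|\Delta\mu|\le2\delta|\Delta x|$, and
$$\Delta h=\Delta x\,\psi(\tilde u)+T_2+O(\delta\ell).$$
Take $J=[1,2]$, which contains $\psi(\tilde u)$. By (10), the derivative of $\varphi+\xi\psi$ is $(1-\xi)(s-w)-\xi(1-s/2)$ below $s$ and is zero above $s$. Both values lie in
$$J^+=J^-=[-\xi(1-s/2),\ 1-\xi(1-s/2)].$$
Thus $T_2\in J^\pm\Delta y$.

*Case 2: $x\le\delta$.* Write $w=w(u)$, $\tilde w=w(\tilde u)$ and $b=s-w/2\in[s/2,1]$. Take
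$$J=[s-w,\ s-w+1],\qquad J^+=[0,1],\qquad J^-=[b-1,b].$$
We have $\xi\le\delta$, $\xi'\le\delta+|\Delta x|$ and $|\Delta\mu|\le\min(\delta^2,|\Delta x|)$. Therefore
$$|T_1-(s-w)\Delta\mu|\le|\Delta\mu|\big(|\Delta y|+|\Delta\mu|+\tfrac32\xi'\big)=O(\delta\ell).$$
Also $T_2=\varphi(\tilde u)-\varphi(u)+O(\delta\ell)$. It follows that
$$\Delta h=(s-w)\Delta\mu+P+O(\delta\ell),\qquad P=\varphi(\tilde u)-\varphi(u)+\Delta\xi\,\psi(\tilde u).$$
The increments $\Delta\mu$ and $\Delta\xi$ never have opposite signs, and $s-w\in J$. So it suffices to prove $P\in J\Delta\xi+J^\pm\Delta y$, up to $O(\delta\ell)$.

Forward secant slopes of $\varphi$ from $u$ lie in $[0,1]$. Backward secant slopes lie in $[0,b]$, by concavity and $\varphi(u)=bw\le bu$. Hence
$$\varphi(\tilde u)-\varphi(u)\in J^\pm\Delta y.\tag{11}$$
There are three subcases.

- If $\Delta\xi<0$, then $|\Delta\xi|\le\delta$. Replacing $\psi(\tilde u)$ by $\psi(u)\in J$ changes $P$ by $O(\delta\ell)$.
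- If $\Delta\xi\ge0$ and $\Delta y\ge0$, then $\psi(\tilde u)\in[1,1+s-\tilde w]\subseteq J$.
- If $\Delta\xi\ge0$ and $\Delta y<0$, we need
$$(s-w)\Delta\xi-b|\Delta y|\le P\le(s-w+1)\Delta\xi+(1-b)|\Delta y|.$$
The lower bound follows from (11) and $\psi\ge1$. The upper bound is affine in $\Delta\xi\in[0,1]$, and it holds at $\Delta\xi=0$ by (11). At $\Delta\xi=1$, equation (10) and $s/2\le b\le1$ give
$$P-(s-w+1)=(1-b)w-(1-s/2)\tilde w\le(1-b)(w-\tilde w)\le(1-b)|\Delta y|.$$

This covers all moves. ∎

### D.2 The Instances for Score Queries

Let $\beta'=\beta/(1+2C\delta)$ and $\tau'=\tau+C\delta\beta'$. Define
$$\bar g(S)=\tau'|S|+\beta'k\,\varphi(|S|/k).$$
Set $g_O(S)=\bar g(S)$ for $|S|>2k$, and otherwise set
$$g_O(S)=\tau'|S|+\beta'k\,h\Big(\frac{|S\cap O|}k,\frac{|S\setminus O|}k\Big).$$

**Smoothness.** Fix $S$ with $|S|\le2k$, and take its intervals from Lemma 5. Assign a number $\lambda_i$ to each flip as follows.

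| | Add $i$ | Remove $i$ |
|---|---|---|
| $i\in O$ | $\min J$ | $-\max J$ |
| $i\notin O$ | $\min J^+$ | $-\max J^-$ |

Consider a move to $S'$ at distance $d$, with $|S'|\le 2k$. Inside $O$, and separately outside $O$, pair additions with removals as far as possible.

The $k\ell$ unpaired flips determine $\Delta x$ and $\Delta y$. By Lemma 5, $k\Delta h$ minus their $\lambda$-sum lies in $[-C\delta k\ell,(1+C\delta)k\ell]$. Each pair contributes 2 to $d$ and has $\lambda$-sum in $[-2,0]$. Therefore
$$-C\delta d\le k\Delta h-\sum_{i\in S\triangle S'}\lambda_i\le(1+C\delta)d.$$
Give flip $i$ the slope $\pm\tau'+\beta'(\lambda_i-C\delta)$, with the plus sign for additions. The remainder of $g_O$ then lies in $[0,\beta d]$.

**Ascent.** If $|S|<k$, some $i\in O$ is absent from $S$. Adding it gains at least its slope, which is $\tau+\beta'\min J\ge\tau$.

**Values.** Since $\varphi\le s^2/2$ and $\psi(0)=1+s$,
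$$\max_{|S|\le k}\bar g(S)\le\Big(\tau+\frac{\beta s^2}2+O(\delta\beta)\Big)k,\qquad g_O(O)\ge\big(\tau+\beta(1+s)-O(\delta\beta)\big)k.\tag{12}$$

**Hiding the optimum.** Choose $O$ uniformly at random. We have $g_O(S)=\bar g(S)$ unless $|S|\le2k$ and $|S\cap O|>\delta^2k$. For a fixed $S$ and $n/k\ge4^{2/\delta^2}$, a union bound shows that this exceptional event has probability at most
$$2^k(2k/n)^{\delta^2k}\le(n/k)^{-\delta^2k/2}.$$

Fix the algorithm's random choices and run it on $\bar g$. Its queries and output are then independent of $O$. Take $c_0=\delta^2/4$. The probability that any query or the output is exceptional is at most $2(n/k)^{-c_0k}$, which is at most $\varepsilon$ when $C_0$ is large enough. If none is exceptional, the run on $g_O$ is identical and its output has value $\bar g(\hat z)$. Averaging gives a fixed $O$ for which this happens with probability at least $1-\varepsilon$.

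For $s=1$, the gap in (12) is $(3/2-O(\delta))\beta k$. For $s=\rho(\gamma)$, equation (3) gives
$$\frac{\tau+\beta s^2/2}{\tau+\beta(1+s)}=\rho(\gamma).$$
Choosing $\delta$ small proves part 1.

### D.3 The Instances for Gradient Queries

Now take $\bar g(S)=\tau|S|$. For $|S|\le2k$, put
$$g_O(S)=\tau|S|+\beta\max\{|S\cap O|-\delta^2k,\,0\},$$
and put $g_O=\bar g$ elsewhere. Give every addition the slope $\tau$ and every removal the slope $-\tau-\beta$.

A move with $a$ additions and $r$ removals changes the maximum by an amount in $[-r,a]$. Its remainder therefore lies in $[0,\beta(a+r)]$. Every addition within the budget gains at least $\tau$.

The slopes do not depend on $O$, so the hiding argument also covers gradient queries. The output then has value at most $\tau k$, while $g_O(O)=(\tau+(1-\delta^2)\beta)k$. This proves part 2. ∎

### D.4 Realization as Classifiers

These instances meet the smoothness condition of Bao et al. as well. Prescribe each directional derivative to be its slope minus $\tau$. Any values and gradients on $\{0,1\}^n$ extend to a smooth Lipschitz function on $\mathbb R^n$: multiply the prescribed affine function at each vertex by a bump equal to one near that vertex, choose disjoint supports, and sum. The Taylor remainder on $\Omega_{2k}$ then lies in $[\tau d,(\tau+\beta)d]$, so $m/M=\gamma$.

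Our instances are nonnegative on the cube. For small $\kappa>0$, the scores $f_1=\kappa g$ and $f_2=1-\kappa g$ are therefore probabilities there, and $1+m_f=2\kappa g$. Thus the ratio bounds also hold in the normalization of (1).

## E Proof for Theorem 4

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance consists of a biregular bipartite graph $(U,V,\mathcal E)$, label sets $\Sigma_U,\Sigma_V$, and maps $\pi_e:\Sigma_U\to\Sigma_V$. An edge $e=(u,v)$ is satisfied if $\pi_e$ maps the label of $u$ to the label of $v$. For every fixed $\delta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a $\delta^2$ fraction of the edges.

Let $k=|V|$, let $D$ be the degree on $V$, and let $T\ge\delta^{-1}\ln|\Sigma_U|$ be a positive integer. Create a binary feature $z_{v,b}$ for each $v\in V$ and $b\in\Sigma_V$. Define
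$$h(z)=\frac1{DT}\sum_{u\in U}\ln\Bigg(\frac1{|\Sigma_U|}\sum_{a\in\Sigma_U}\exp\Big(T\sum_{e=(u,v)}z_{v,\pi_e(a)}\Big)\Bigg),\qquad g(z)=\tau\sum_{v,b}z_{v,b}+\beta h(z).$$

The function $h$ is convex and $h(0)=0$. Each partial derivative is an average of $D$ probabilities, so it lies in $[0,1]$. The Taylor remainder of $h$ between binary inputs is therefore in $[0,d]$. Hence $g$ is $\beta$-smooth, and every addition gains at least $\tau$.

In the Yes case, select the $k$ features given by a satisfying labeling. For each $u$, one of the exponents equals $T\deg(u)$. Since $|U|\le|\mathcal E|=Dk$, we get $h\ge(1-\delta)k$. Thus
$$\mathrm{OPT}\ge\Theta:=(\tau+(1-\delta)\beta)k.$$

In the No case, fix any feature set $S$. For each $u$, let $a_u$ maximize the exponent. Call $e=(u,v)$ *covered* if $(v,\pi_e(a_u))\in S$. Then $Dh(S)$ is at most the number of covered edges. We bound this number by the standard list-decoding argument.

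At most $\delta|S|$ vertices $v$ have more than $1/\delta$ labels in $S$, and they meet at most $\delta D|S|$ edges. Give each other $v$ a uniformly random label from its list in $S$, or any label if the list is empty. Give each $u$ the label $a_u$. Each remaining covered edge is satisfied with probability at least $\delta$, so there are at most $\delta Dk$ such edges. Consequently
$$g(S)\le\tau|S|+\delta\beta(k+|S|).\tag{13}$$

In the No case we thus have $\mathrm{OPT}\le(\tau+2\delta\beta)k$. For small $\delta$, either the ratio $\gamma+\varepsilon$ or the additive error $(1-\varepsilon)\beta k$ distinguishes the two cases. It suffices to evaluate $g/k$ at the output to constant precision.

Finally, the all-ones input always reaches $\Theta$, so $k^*$ is defined. In the Yes case $k^*\le k$. In the No case, (13) gives
$$k^*\ge\frac{\tau+(1-2\delta)\beta}{\tau+\delta\beta}\,k.$$
This factor tends to $1/\gamma$ as $\delta\to0$, which proves the last claim. ∎
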